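# The Complexity of Approximating Joint Affine Chance Constraints with a User-Defined Radial Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The toolbox of Chu, de Oliveira and van Ackooij computes critical points of linear programs with a joint affine chance constraint, and lets the user choose the radial law of the elliptical uncertainty. We ask what global optimization costs in this generality. Let $m\ge2$ be the dimension of the uncertainty, $d$ the number of random inequalities, and $p>1/2$ the reliability level. For unimodal laws, we cover the feasible set by $2^{O(1/\sqrt\varepsilon)}$ convex sets on which the risk is at most $(1+\varepsilon)(1-p)$. The count does not depend on the law, the dimensions, or $p$. For arbitrary radial laws, the same holds with an additional risk factor $(d/(1-p))^{2/(m+1)}$. Given approximate radial quantiles, a randomized algorithm meets these risk bounds at no more than the optimal cost, in polynomial time for fixed $\varepsilon$ and $p$.

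Two lower bounds match these results. The exponent $1/\sqrt\varepsilon$ is optimal even for Gaussian scale mixtures: unconditionally for covers, and under randomized Gap-ETH for running time. Under randomized ETH, arbitrary radial laws admit no polynomial-time approximation scheme on instances with $m\ge C\log d$, for any constant $C$, whereas one exists when $m/\log d\to\infty$.

**Keywords:** Joint chance constraints; Elliptical distributions; Global optimization; Approximation schemes; Exponential time hypothesis.

## 1 Introduction

We study the problem

$$\min_{x\in X}\ c^\top x\quad\text{s.t.}\quad \varphi(x):=\mathbb P(W\xi\le Hx+h)\ge p. \tag{P}$$

Here $X\subset\mathbb R^n$ is a polytope, $W\in\mathbb R^{d\times m}$, and $\xi=\mu+RL\zeta$. The matrix $L$ is nonsingular, $\zeta$ is uniform on $\mathbb S^{m-1}$, and the radius $R>0$ is independent of $\zeta$. We call $\pi(x):=1-\varphi(x)$ the *risk* and put $\alpha:=1-p$.

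Chu, de Oliveira and van Ackooij [3] provide a toolbox for (P) whose list of radial distributions ends with a user-defined one. Their structured methods produce critical points, and they deduce global optimality when $\xi$ is log-concave. How much of the tractability of (P) remains once the radial law is left to the user?

The known results on elliptical laws identify cases in which (P) is convex. Prékopa's theorem [15] covers log-concave laws, and Borell's [2] covers Student-$t$ laws. Van Ackooij and Malick [16] and Laguel et al. [9] prove convexity above a threshold on $p$, under generalized concavity assumptions on the radial distribution function. In contrast, (P) is strongly NP-hard when $\xi$ has an arbitrary finite distribution [10]. General convex approximations [14, 8] give safe solutions, but not to arbitrary accuracy. For a single inequality under a finite Gaussian mixture, arbitrary accuracy is available through mixed-integer models [4]. We know of no earlier approximation scheme for (P) with a general radial law, and of no lower bound for such schemes.

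Our starting point is that a unimodal elliptical law is a mixture of uniform laws on nested ellipsoids. The risk is therefore a concave function of convex functions, one for each radius. We linearize the outer function and keep the inner ones, much as the model of [3] linearizes the copula and keeps the marginals. Enumerating linearizations is a standard device in low-rank nonconvex optimization [17], with a cost exponential in the rank. Here the rank is infinite, or about $1/(\varepsilon\alpha)$ after discretization. Nestedness removes the dependence on $\alpha$ and reduces the exponent to $1/\sqrt\varepsilon$.

For $p>1/2$ and $m\ge2$, our contributions are the following.

- For unimodal laws, we reduce (P) to $2^{O(1/\sqrt\varepsilon)}$ convex programs at the price of a factor $1+\varepsilon$ in the risk. For arbitrary laws the factor is $(1+\varepsilon)(d/\alpha)^{2/(m+1)}$ (Theorems 5 and 6).
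- We show that $2^{\Omega(1/\sqrt\varepsilon)}$ convex sets are necessary, and that the running time is optimal in the same sense under randomized Gap-ETH (Theorem 7).
- Under randomized ETH, we determine how fast $m$ must grow with $d$ for arbitrary radial laws to admit an approximation scheme (Theorem 8 and Corollary 9).

Section 2 reduces general laws to ball mixtures, Section 3 presents the method, and Section 4 states the lower bounds. Section 5 concludes. The longer proofs are in the appendices.

## 2 Radial laws and ball mixtures

### 2.1 Standing assumptions

**Assumption 1.** We have $m\ge2$ and $p\in(1/2,1)$, and no row of $W$ is zero.

No rank condition on $W$ and no smoothness of $\varphi$ is needed. Put

$$A:=WL,\qquad y(x):=Hx+h-W\mu,\qquad X_+:=\{x\in X:y(x)\ge0\}.$$

By symmetry of $\zeta$, every feasible point lies in $X_+$. When (P) is feasible, $v^*$ denotes its optimal value, which is attained because $\varphi$ is upper semicontinuous.

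**Definition 1.** Let $\lambda\ge1$. A *$\lambda$-solution* is a point $x\in X$ with $c^\top x\le v^*$ and $\pi(x)\le\lambda\alpha$. A *$\lambda$-cover* is a family of convex sets whose union contains the feasible set and is contained in $\{x\in X:\pi(x)\le\lambda\alpha\}$.

Let $U$ be uniform in the unit ball of $\mathbb R^m$. The function

$$B(z):=\mathbb P(AU\le z)$$

is nondecreasing, and it is log-concave by [15].

We call $\xi$ *unimodal* if $R\zeta$ has a density that is a nonincreasing function of the norm. All Gaussian scale mixtures are unimodal, as are the four named families of [3]. Slicing the density into layers shows that $R\zeta$ then has the law of $\tilde RU$, with $\tilde R>0$ independent of $U$ and

$$F_{\tilde R}(t)=F_R(t)-tf_R(t)/m\quad\text{for almost every }t.$$

We treat the two cases together by setting

$$\kappa:=1\ \text{ in the unimodal case},\qquad \tilde R:=R,\quad \kappa:=(d/\alpha)^{2/(m+1)}\ \text{ in the general case}.$$

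In both cases, let $\tilde\pi(x):=1-\mathbb E\,B(y(x)/\tilde R)$.

Statements about running time use the following input model.

**Assumption 2.** The numerical data are rational. For each integer $\ell\ge1$, one can compute positive rationals $r_1,\dots,r_\ell$ whose empirical distribution function is uniformly within $1/\ell$ of $F_{\tilde R}$, in time polynomial in $\ell$ and the input size.

### 2.2 Comparison of the sphere and the ball

**Lemma 1.** *Let $K\subset\mathbb R^m$ be an intersection of $d$ closed half-spaces containing the origin, and let $\beta:=2/(m-1)$. Then*

$$d^{-\beta}\,\mathbb P(\zeta\notin K)^{1+\beta}\le\mathbb P(U\notin K)\le\mathbb P(\zeta\notin K).$$

The proof assigns a disjoint exterior region to each facet, in the spirit of Nazarov's argument for Gaussian perimeter [13].

*Proof.* The second inequality holds because $K$ is convex and contains $0$.

For the first, we begin with one half-space. Let $T(z):=\mathbb P(\zeta_1>z)$ and $V(z):=\mathbb P(U_1>z)$, and take $0\le z<1$. The density of $\zeta_1$ is proportional to $(1-t^2)^{(m-3)/2}$, and

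$$V'(z)=\tfrac m{m-1}(1-z^2)T'(z).$$

The substitution $t^2=z^2+(1-z^2)s^2$ satisfies $dt\le\sqrt{1-z^2}\,ds$ and gives $T(z)\le\frac12(1-z^2)^{(m-1)/2}$. Since $2^\beta\ge1+1/m$, we obtain $T^\beta\le\frac m{m+1}(1-z^2)$. This says that $-(T^{1+\beta})'\le-V'$. Integrating up to $1$ yields

$$V(z)\ge T(z)^{1+\beta}.\tag{1}$$

Now write $K=\{u:\nu_j^\top u\le z_j\ \forall j\}$ with unit vectors $\nu_j$, and discard the indices with $z_j\ge1$. The part of the sphere outside $K$ is the union of the open caps $D_j$ with centers $\nu_j$ and geodesic radii $\theta_j=\arccos z_j$. Assign each point $\zeta$ of this union to the smallest index maximizing $\theta_j-\operatorname{dist}(\zeta,\nu_j)$. This partitions the union into cells $E_j\subset D_j$, of probabilities $s_j\le T(z_j)$.

Moving toward $\nu_j$ along a geodesic increases the $j$-th score at unit speed and every other score at most at unit speed. Hence $\mathbf 1_{E_j}$ is nonincreasing along each meridian of $D_j$ leaving $\nu_j$. So is

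$$q_j(\zeta):=1-(z_j/\nu_j^\top\zeta)^m,$$

the conditional probability that $\nu_j^\top U>z_j$ given $U/\|U\|=\zeta$. The mean of $q_j$ on each meridian of $D_j$ is $V(z_j)/T(z_j)$. Chebyshev's association inequality on the meridians and (1) therefore give

$$\mathbb P(U\notin K)\ge\sum_j\mathbb E[q_j\mathbf 1_{E_j}]\ge\sum_js_j\frac{V(z_j)}{T(z_j)}\ge\sum_js_j^{1+\beta}\ge d^{-\beta}\Big(\sum_js_j\Big)^{1+\beta}.\qquad\square$$

**Corollary 2.** *Let $x\in X_+$ and $\varepsilon\ge0$. Then $\tilde\pi(x)\le\pi(x)$, and $\tilde\pi(x)\le(1+\varepsilon)\alpha$ implies $\pi(x)\le(1+\varepsilon)\kappa\alpha$.*

*Proof.* In the unimodal case $\tilde\pi=\pi$. In the general case, apply Lemma 1 conditionally on $R$ and use Jensen's inequality to get $d^{-\beta}\pi^{1+\beta}\le\tilde\pi\le\pi$. Finally, $\beta/(1+\beta)=2/(m+1)$. □

For the hydro-valley dimensions $m=48$, $d=96$ of [3] and $p=0.9$, the general factor $\kappa$ is about $1.32$.

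## 3 Solution method

### 3.1 Convex majorants of the risk

We need a small family of step functions. The construction, given in Appendix A, adapts the dyadic partitions of Birman and Solomjak [1].

**Lemma 3.** *Let $k\ge2$ be a power of two. There is a family $\mathcal S_k$ of step functions from $[0,k^2)$ to $\{(j/k)^2:0\le j\le k\}$, of size $2^{O(k)}$ and enumerable in time $2^{O(k)}$, with the following property. For every nonincreasing $\psi:[0,\infty)\to[0,1]$ with $\int\psi\le1$, some $\hat\psi\in\mathcal S_k$ satisfies*

$$\hat\psi\ge\psi\ \text{ on }[0,k^2),\qquad\int_0^{k^2}(\hat\psi-\psi)^2\le C_0k^{-2},$$

*where $C_0$ is an absolute constant.*

Let $r:(0,1)\to(0,\infty)$ be the nonincreasing quantile function of $\tilde R$, and put $b_x(u):=B(y(x)/r(u))$. Then $\tilde\pi(x)=\int_0^1(1-b_x)$, and $b_x$ is nondecreasing when $x\in X_+$. Define

$$\Theta(\hat b,b):=1-\hat b-\hat b\log(b/\hat b),\qquad\Theta(0,b):=1.$$

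The inequality $\log t\le t-1$, and the inequality $\log t\ge(t-1)-(t-1)^2/2$ at $t=(b/\hat b)^{1/2}\ge1$, give

$$\Theta(\hat b,b)\ge1-b,\qquad\Theta(\hat b,b)\le1-b+2\big(b^{1/2}-\hat b^{1/2}\big)^2\ \text{ if }\hat b\le b.\tag{2}$$

For $\hat\psi\in\mathcal S_k$, set $\hat b(u):=(1-\hat\psi(u/\alpha))^2$ if $u<\alpha k^2$, and $\hat b(u):=1$ otherwise. Our model of the risk is

$$\Gamma_{\hat\psi}(x):=\int_0^1\Theta\big(\hat b(u),b_x(u)\big)\,du\in[0,\infty].\tag{3}$$

**Proposition 4.** *Each $\Gamma_{\hat\psi}$ is convex and majorizes $\tilde\pi$. If $x\in X_+$ and $\tilde\pi(x)\le\alpha$, then some $\hat\psi\in\mathcal S_k$ satisfies*

$$\Gamma_{\hat\psi}(x)\le\big(1+(2C_0+1)k^{-2}\big)\alpha,$$

*and $b_x\ge k^{-2}$ wherever $\hat b>0$. This holds for every value $\alpha>0$.*

*Proof.* Convexity follows from the log-concavity of $B$, and majorization from (2).

Put $\psi(w):=1-b_x(\alpha w)^{1/2}$ for $0<w<1/\alpha$, with $\psi(0):=1$ and $\psi:=0$ on $[1/\alpha,\infty)$. This function is nonincreasing and $\int\psi\le\tilde\pi(x)/\alpha\le1$. Choose $\hat\psi$ by Lemma 3.

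For $u<\alpha k^2$ we have $\hat b\le b_x$. By (2), this range contributes at most $2C_0\alpha k^{-2}$ to $\Gamma_{\hat\psi}(x)-\tilde\pi(x)$.

For $u\ge\alpha k^2$, monotonicity gives $1-b_x(u)\le\alpha/u\le k^{-2}\le1/4$. Hence $\Theta(1,b_x)=-\log b_x\le(1+k^{-2})(1-b_x)$, and this range contributes at most $\alpha k^{-2}$.

The lower bound on $b_x$ follows because the positive values of $\hat b$ are at least $k^{-2}$. □

### 3.2 Cover method

**Algorithm 1** (Cover method)

> **Input:** an instance of (P) and $\varepsilon\in(0,1)$.
>
> 1. Let $k\ge2$ be the least power of two with $(2C_0+1)k^{-2}\le\varepsilon$.
> 2. For each $\hat\psi\in\mathcal S_k$, minimize $c^\top x$ over the convex set $\{x\in X_+:\Gamma_{\hat\psi}(x)\le(1+\varepsilon)\alpha\}$.
> 3. Return the cheapest point found.

Proposition 4 and Corollary 2 give the following guarantee.

**Theorem 5 (Convex cover).** *Under Assumption 1, the sets in Algorithm 1 form a $(1+\varepsilon)\kappa$-cover with $2^{O(1/\sqrt\varepsilon)}$ members, where the implied constant is absolute. If* (P) *is feasible, the algorithm returns a $(1+\varepsilon)\kappa$-solution.*

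Exact probabilities are not needed, as shown in Appendix B.

**Theorem 6 (Running time).** *Suppose that Assumptions 1 and 2 hold and that* (P) *is feasible. A randomized implementation of Algorithm 1 returns a $(1+\varepsilon)\kappa$-solution with probability at least $2/3$, in time $2^{O(1/\sqrt\varepsilon)}$ times a polynomial in the input size and $1/\alpha$.*

*Remark 1 (Exact feasibility).* For a unimodal law, one may run the method with $\alpha/(1+\varepsilon)$ in place of $\alpha$. If this tightened problem is feasible, the output is feasible for (P) and costs no more than the tightened optimum.

## 4 Lower bounds

We use two standard hypotheses, both for bounded-error randomized algorithms and 3-CNF formulas with $N$ clauses.

- **ETH** [7]: satisfiability cannot be decided in time $2^{o(N)}$.
- **Gap-ETH** [6, 11]: for some $\gamma_0>0$, satisfiable formulas cannot be distinguished in time $2^{o(N)}$ from formulas in which every assignment falsifies at least $\gamma_0N$ clauses.

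Throughout this section $p\in(1/2,1)$ is a fixed rational number. All the hard instances have densities and satisfy Assumptions 1 and 2.

### 4.1 Dependence on the accuracy

**Theorem 7.** *Consider instances with $m>\sqrt d$ in which $\xi$ is a finite scale mixture of standard Gaussians.*

*i) For every sufficiently small $\varepsilon$, there is such an instance whose $(1+\varepsilon)$-covers all have $2^{\Omega(1/\sqrt\varepsilon)}$ members.*

*ii) Under Gap-ETH, $(1+\varepsilon)$-solutions cannot be computed in time $2^{o(1/\sqrt\varepsilon)}$ times a polynomial in the input size.*

*iii) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, they cannot be computed in time polynomial in the input size and $1/\varepsilon$.*

The proof is in Appendix C.

### 4.2 Dependence on the dimension

The general factor $\kappa$ tends to one when $m/\log d\to\infty$. No constant ratio suffices, whatever the method.

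**Theorem 8.** *For every $C\ge1$ there is an $\varepsilon>0$ such that the following hold for instances with arbitrary radial law and $m\ge C\log d$.*

*i) There are instances with $d$ arbitrarily large whose $(1+\varepsilon)$-covers all have $\exp(\Omega(\log^{4/3}d))$ members.*

*ii) Under ETH, $(1+\varepsilon)$-solutions cannot be computed in polynomial time.*

The proof is in Appendix D. By an *approximation scheme* we mean a randomized algorithm that computes $(1+\varepsilon)$-solutions of feasible instances in polynomial time for each fixed $\varepsilon>0$.

**Corollary 9.** *Assume ETH and let $\omega:\mathbb N\to(0,\infty)$ be nondecreasing. The instances with arbitrary radial law that satisfy Assumptions 1 and 2 and $m\ge\omega(d)\log d$ admit an approximation scheme if and only if $\omega$ is unbounded. The "if" part does not need ETH.*

*Proof.* If $\omega$ is bounded, apply Theorem 8. Otherwise $\kappa\le1+\varepsilon$ once $d$ exceeds some $d_0=d_0(\varepsilon,p,\omega)$, and Theorem 6 applies.

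For $d\le d_0$, discretize $R$ by Assumption 2 and sample the resulting vector $RA\zeta$. Orthants in $\mathbb R^d$ have VC dimension $d$. A sample of constant size therefore estimates $\pi$ within $\varepsilon\alpha$ uniformly on $X_+$, with probability at least $2/3$. For each subsample omitting at most a fraction $(1+\varepsilon)\alpha$ of the points, solve the linear program over $X_+$ that enforces the retained scenarios. The cheapest result is a $(1+2\varepsilon)$-solution. Rescaling $\varepsilon$ completes the proof. □

## 5 Conclusion

For unimodal elliptical laws and $p>1/2$, the worst-case number of convex sets needed to approximate the chance constraint within a risk factor $1+\varepsilon$ is $2^{\Theta(1/\sqrt\varepsilon)}$. Unimodality can be dropped when $m$ grows faster than $\log d$, and under ETH that growth is necessary for an approximation scheme.

The hard radial laws vary with the instance, so the lower bounds do not apply to any one fixed law. We have not optimized the constants or tested the method numerically. The best polynomial-time risk factor at a fixed ratio $m/\log d$ remains open.

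## Appendix A Preliminary results

### A.1 Proof of Lemma 3

Starting from $[0,k^2)$, bisect an interval $[a,a+l)$ whenever

$$l\,(\psi(a)-\psi(a+l))^2>k^{-3}.$$

Let $N_l$ be the number of bisected intervals of length $l$. On each of them $\psi$ drops by more than $\delta:=k^{-3/2}l^{-1/2}$, so $N_l\le k^{3/2}l^{1/2}$. In particular, the process stops.

Moreover, $\psi(w)\le1/w$. At most $w/l+1$ of these intervals start before $w$, and at most $1/(w\delta)$ start at or after $w$. Taking $w=\sqrt{l/\delta}$ gives $N_l\le1+2k^{3/4}l^{-1/4}$. Sum the first bound over dyadic $l\le1/k$ and the second over dyadic $l\in(1/k,k^2]$. The final partition has $O(k)$ intervals.

Let $\bar\psi$ equal $\psi(a)$ on each final interval $[a,a+l)$. Then $\bar\psi\ge\psi$ and $\int_0^{k^2}(\bar\psi-\psi)^2=O(k^{-2})$. By Cauchy–Schwarz, $\int_0^{k^2}\bar\psi=O(1)$. Put $\hat\psi:=(\lceil k\bar\psi^{1/2}\rceil/k)^2$. Since $0\le\hat\psi-\bar\psi\le2\bar\psi^{1/2}/k+k^{-2}$, this rounding also has squared $L^2$ error $O(k^{-2})$.

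The function $\hat\psi$ is described by a binary tree with $O(k)$ nodes and a nonincreasing sequence of $O(k)$ integers in $[0,k]$. These descriptions can be listed in time $2^{O(k)}$. □

### A.2 Norm maximization in the cube

Both lower bounds use a chance constraint that accepts vertices of $[-1,1]^n$ and satisfies, for a constant $\gamma\in(0,1/4]$,

$$x\in[-1,1]^n,\quad\|x\|^2\le(1-\gamma)n\quad\Longrightarrow\quad\pi(x)>(1+\varepsilon)\alpha.\tag{4}$$

**Lemma 10.** *Suppose that* (4) *holds.*

*i) If $X=[-1,1]^n$ and at least half of its vertices are feasible, every $(1+\varepsilon)$-cover has at least $\frac12e^{n/8}$ members.*

*ii) From a formula with $N$ clauses one can construct in polynomial time a polytope $X\subset[-1,1]^n$, $n=3N$, with the following properties. If the formula is satisfiable, $X$ contains a vertex of the cube. If every assignment falsifies at least $\gamma_0N$ clauses and $\gamma\le2\gamma_0/3$, then $\|x\|^2\le(1-\gamma)n$ on $X$.*

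*Proof.* i) The midpoint of two vertices at Hamming distance $t$ has squared norm $n-t$. Two vertices in one member of the cover are thus at distance less than $n/4$. By Hoeffding's inequality, a member contains at most a fraction $e^{-n/8}$ of the vertices.

ii) Use one coordinate per literal occurrence. Require equal literals to have equal coordinates, opposite literals to have opposite coordinates, and the three coordinates of each clause to sum to at least $-1$. A satisfying assignment gives a vertex. Conversely, round any $x\in X$ to an assignment by signs. The coordinates of a falsified clause are nonpositive, so their squares sum to at most $1$. Hence $\|x\|^2\le3N-2\gamma_0N$. □

Provided the vertex in ii) is feasible, an algorithm for $(1+\varepsilon)$-solutions distinguishes the two kinds of formulas. One runs it for its allotted time and accepts if it outputs $x\in X$ with $\|x\|^2>(1-\gamma)n$.

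We also use Dinur's PCP theorem [5]: for some $\gamma_0>0$, 3-SAT with $N$ clauses reduces in polynomial time to this gap problem with $N(\log N)^{O(1)}$ clauses.

## Appendix B Cover method: proof of Theorem 6

Let $x^*$ be optimal and put $\tau:=\varepsilon\alpha$. By Corollary 2 and a rescaling of $\varepsilon$, it suffices to find $x\in X_+$ with $c^\top x\le v^*$ and $\tilde\pi(x)\le\alpha+O(\tau)$. Below, "polynomial" refers to the input size and $1/\tau$.

**Discretization.** Replace $\tilde R$ by $\ell=\lceil1/\tau\rceil$ equally likely radii $r_i$ from Assumption 2. For $x\in X_+$ and fixed $U$, the admissible radii form an interval starting at $0$, so $\tilde\pi$ changes by at most $\tau$. Apply Proposition 4 to this discrete law with $\alpha+\tau$ in place of $\alpha$. Each model takes the form

$$\Gamma(x)=\Gamma_0-\sum_{i\in I}w_i\log B(y(x)/r_i),\qquad w_i>0,\quad\sum_iw_i\le1.$$

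At least one model is *good*: it has $\Gamma(x^*)\le\alpha+3\tau$ and $B(y(x^*)/r_i)\ge k^{-2}$ for $i\in I$.

Scale the inequalities so that the rows of $A$ have norms in $[1/2,1]$. Then $B(z)=B(\min\{z,\mathbf1\})$, and each coordinate of $AU$ has density at most $2\sqrt m$. Define the polytope

$$P_v:=\{(x,z):x\in X_+,\ c^\top x\le v,\ z^i\in[0,1]^d,\ r_iz^i\le y(x)\ \ \forall i\in I\},$$

and put $z^{*i}:=\min\{y(x^*)/r_i,\mathbf1\}$.

**Smoothing.** Let $G$ be standard Gaussian in $\mathbb R^d$ and $B_\sigma(z):=\mathbb P(AU+\sigma G\le z)$. This function is smooth and log-concave, and $|B_\sigma-B|\le2\sigma d\sqrt m$. Choose an inverse-polynomial $\sigma$ making this error at most $\tau/(8k^2)$. Since

$$\nabla B_\sigma(z)=-\sigma^{-1}\mathbb E\big[G\,\mathbf1\{AU+\sigma G\le z\}\big],$$

Monte Carlo sampling estimates $B_\sigma$ and its gradient to any inverse-polynomial accuracy in polynomial time.

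Put $\Gamma_\sigma(z):=\Gamma_0-\sum_iw_i\log B_\sigma(z^i)$ and $\delta:=1/(2k^2)$. For a good model, $\Gamma_\sigma(z^*)\le\alpha+4\tau$ and $B_\sigma(z^{*i})\ge\delta$. For every model and every $(x,z)\in P_v$, inequality (2) gives

$$\tilde\pi(x)\le1-\frac1\ell\sum_{i\in I}B(z^i)+\tau\le\Gamma_\sigma(z)+2\tau.\tag{5}$$

**A fixed cost level.** Start at any point of $P_v$. At the current $z$, sampling certifies one of three cases.

a) Some $B_\sigma(z^i)$ is at most $\delta/2$. A grid search finds $t\ge0$ with $b:=B_\sigma(z^i+t\mathbf1)\in[\delta/4,3\delta/4]$. Let $g\ge0$ be the gradient there, placed in block $i$. For a good model, log-concavity gives $g^\top(z^*-z)\ge b\log(\delta/b)\ge\delta/16$.

b) All $B_\sigma(z^i)$ are at least $\delta/4$, and $\Gamma_\sigma(z)\ge\alpha+5\tau$. Let $g:=-\nabla\Gamma_\sigma(z)$. For a good model, $g^\top(z^*-z)\ge\tau$.

c) $\Gamma_\sigma(z)\le\alpha+6\tau$. Stop with success.

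In cases a) and b), a sufficiently accurate estimate of $g$ satisfies $\|g\|\le D$ and, for a good model, $g^\top(z^*-z)\ge1/D$, where $D$ is a fixed polynomial. Move to $z+D^{-3}g$ and project onto the image of $P_v$ in $z$-space. The projection is a convex quadratic program.

If the model is good and $v\ge v^*$, each step decreases $\|z-z^*\|^2$ by at least $D^{-4}$. Rounding to polynomially many bits before each projection preserves half of this decrease. Success then occurs within $2\ell dD^4$ steps. If it has not occurred by then, declare failure.

**The cost.** Start with $v_-:=\min_{X_+}c^\top x$ and $v_+:=\max_{X_+}c^\top x$, and discard the model if it fails at $v_+$. Otherwise bisect, lowering $v_+$ on success and raising $v_-$ on failure. For a good model, $v_-\le v^*$ throughout.

By Hoffman's error bound, every point of $P_{v_+}$ is within $2^{\mathrm{poly}}(v_+-v_-)$ of $P_{v_-}$. After polynomially many bisections, projecting the last successful point onto $P_{v_-}$ therefore changes the middle expression of (5) by at most $\tau$.

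Every point produced in this way has $\tilde\pi\le\alpha+9\tau$, and a good model produces one of cost at most $v^*$. Return the cheapest. Taking medians of repeated estimates makes all estimates simultaneously accurate with probability at least $2/3$, at polynomial overhead. □

## Appendix C Dependence on the accuracy

**Proposition 11.** *There is an absolute constant $c_1>0$ with the following property. For fixed $\gamma\in(0,1/4]$ and all large $n$, one can construct in polynomial time a chance constraint as in Theorem 7 that accepts every vertex of $[-1,1]^n$ and satisfies* (4) *with $\varepsilon=c_1\gamma/n^2$.*

*Proof.* **Construction.** Put $k:=4n$ and $\lambda:=\lceil\sqrt{\log k}\rceil$. Let $(e_j)$ repeat the pattern $+1,-1,-1,+1$. For $1\le j\le k$ define

$$\beta_j:=1+\frac jk,\qquad t_j(x):=\frac{2+e_jx_{\lceil j/4\rceil}}{3k}\in\Big[\frac1{3k},\frac1k\Big].$$

Let $\xi=S(Z_0,\dots,Z_k)$ with $Z$ standard Gaussian. The independent scale $S$ equals $k^{-3}$ with probability $1-q$, and $16^l$ with probability $q/k$ for each $l=1,\dots,k$. The weight $q$ is chosen below. The $d=k^2$ inequalities are

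$$\xi_0+\beta_j\xi_i/\lambda\le16^jt_j(x),\qquad1\le i,j\le k.$$

Thus $m=k+1>\sqrt d$. Assumption 2 holds because $\tilde R=S\chi_{m+2}$.

**One group of inequalities per scale.** Put $M:=\max_{i\ge1}Z_i/\lambda$, and let $\Phi$ be the standard normal distribution function. Then

$$\mathbb P(M<1)=\Phi(\lambda)^k\le\exp(-k^{1/2-o(1)}),\qquad\mathbb P(M>4)\le k^{-7}.$$

Given $S=k^{-3}$, the risk is $O(k^{-3})$. Given $S=16^l$, the system reads

$$Z_0\le\min_j\,\big(16^{j-l}t_j-\beta_jM\big).$$

When $M\in[1,4]$, the minimum is attained at $j=l$. Indeed, the $j$-th term minus the $l$-th is at least $M/k-t_l\ge0$ if $j<l$, and at least $(16^{j-l}/3-1-4(j-l))/k\ge0$ if $j>l$. Hence, uniformly on the cube,

$$\pi(x)=q\Big(1-\frac1k\sum_jf(\beta_j,t_j(x))\Big)+O(k^{-3}),\qquad f(\beta,t):=\mathbb E\big[\Phi(t-\beta M)\mathbf1\{1\le M\le4\}\big].$$

**Expansion.** The derivatives of $f$ up to order three are bounded independently of $k$. Expand in $t$ about $\bar t:=2/(3k)$.

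On each block of four indices, $\sum e_j=\sum je_j=0$, so $\sum e_j\partial_tf(\beta_j,\bar t)=O(k^{-2})$. The linear terms therefore contribute $O(k^{-3})$ to $\pi$. Also, $\bar t-\beta_jM\in[-8,-1/2]$ when $M\in[1,4]$, and $\Phi''$ has a positive minimum on this interval. It follows that

$$\pi(x)=q\Big(1-f^*+k^{-3}\sum_{i=1}^na_i(1-x_i^2)\Big)+O(k^{-3}),\tag{6}$$

where

$$a_i:=\frac1{18}\sum_{\lceil j/4\rceil=i}\partial_t^2f(\beta_j,\bar t),\qquad f^*:=\frac1k\sum_jf(\beta_j,\bar t)+k^{-3}\sum_ia_i.$$

For large $k$, we have $f^*\le1/2$ and $a_i\ge c_0$ for an absolute constant $c_0>0$.

**Calibration.** One-dimensional quadrature computes $f^*$ within $k^{-3}$ in polynomial time. Choose a rational $q$ with

$$\alpha-2k^{-5/2}\le q(1-f^*)\le\alpha-k^{-5/2}.$$

Then $\alpha/2<q<1$ for large $k$. By (6), every vertex is feasible. If $\|x\|^2\le(1-\gamma)n$, then

$$\pi(x)\ge\alpha+\frac{\alpha c_0\gamma}{128n^2}-O(n^{-5/2}).$$

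This proves (4) with $c_1=c_0/256$. □

**Proof of Theorem 7.** For i), take $\gamma=1/4$ and $n=\lfloor(c_1/(4\varepsilon))^{1/2}\rfloor$, and apply Lemma 10 i). For ii) and iii), combine Proposition 11 with Lemma 10 ii). The instance has polynomial size and $1/\sqrt\varepsilon=\Theta(N)$. The excluded algorithms would therefore solve the gap problem in time $2^{o(N)}$ and in polynomial time, respectively. □

## Appendix D Dependence on the dimension

We use a random polytope, as in [13], with thresholds perturbed by a quadratic form in the normal. Quadratic forms let $m$ random coordinates carry about $m^{4/3}$ decision variables.

### D.1 Random caps

Fix a rational $\rho\in(0,1/2)$ with $-\log(1-\rho^2)<2/C$, and put $\vartheta:=(1-\rho^2)/\rho$. Let

$$s:=\lceil n^{1/2}\rceil,\qquad r:=\lceil n^{1/4}\rceil,\qquad m:=2rs=\Theta(n^{3/4}).$$

All limits are taken as $n\to\infty$. The tail $T$ of $\zeta_1$ is log-concave, and its explicit density gives

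$$\log T(\rho)=\tfrac m2\log(1-\rho^2)+O(\log m),\qquad\frac{T(\rho+\vartheta t/m)}{T(\rho)}\to e^{-t}\tag{7}$$

locally uniformly in $t$. For a constant $\Lambda$ fixed below, choose an integer $d$ with $dT(\rho)\to\Lambda$. Then $d=e^{\Theta(m)}$, and $m\ge C\log d$ for large $n$.

Pad $x\in[-1,1]^n$ with zeros to form an $s\times s$ matrix $[x]$. Split $u\in\mathbb R^m$ into blocks $u_1,u_1',\dots,u_r,u_r'\in\mathbb R^s$, and set

$$Q_x(u):=\frac m{s\sqrt r}\sum_{l=1}^ru_l^\top[x]u_l',\qquad v(x):=\frac{\|x\|^2}{s^2}\le1.$$

The form $Q_x$ is linear in $x$, and on the unit sphere

$$|Q_x(u)|\le\frac m{2\sqrt r}\|x\|_\infty.\tag{8}$$

Draw $\nu_1,\dots,\nu_d$ independently and uniformly from $\mathbb S^{m-1}$. For $M\in[1,\infty]$ and $\tau\in\mathbb R$, define

$$S_M(x,\tau):=\mathbb P_\zeta\Big(\nu_j^\top\zeta\le\rho+\frac\vartheta m\big(\max\{Q_x(\nu_j),-M\}+\tau\big)\ \ \forall j\Big).$$

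With $G,G'$ independent standard normal variables, put

$$Y:=\sqrt v\big(\rho^2G+\sqrt{1-\rho^4}\,G'\big),\qquad\Psi_M(v):=\mathbb E\exp\Big(-\Lambda\,\mathbb E\big[e^{-\max\{Y,-M\}}\mid G\big]\Big).$$

**Lemma 12.** *For fixed $M<\infty$ and any sequence $\tau\to0$,*

$$\sup_{x\in[-1,1]^n}|S_M(x,\tau)-\Psi_M(v(x))|\to0\quad\text{in probability}.$$

*Proof.* **The mean.** Take any sequence of points $x$ with $v(x)\to v$, and put $\rho':=\rho+\vartheta(\tau-M)/m$. A normal $\nu$ can exclude $\zeta$ only if $\nu^\top\zeta>\rho'$. Let $\chi(\zeta)$ be the probability of exclusion conditional on this event. By independence of the normals,

$$\mathbb E\,S_M(x,\tau)=\mathbb E_\zeta\big(1-T(\rho')\chi(\zeta)\big)^d,\qquad dT(\rho')\to\Lambda e^M.\tag{9}$$

We compute the moments of $\chi(\zeta)\in[0,1]$. Fix $J$, and let $g,g_1,\dots,g_J$ be independent standard Gaussian vectors. Put $\zeta=g/\|g\|$, and let $\omega_i$ be the normalized projection of $g_i$ onto $\zeta^\perp$. Conditionally independent normals are obtained as

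$$\nu^i=t_i\zeta+\sqrt{1-t_i^2}\,\omega_i,$$

where the $t_i$ are independent copies of $\zeta_1$ conditioned to exceed $\rho'$, independent of the Gaussians. By (7), the variables $E_i:=m(t_i-\rho')/\vartheta$ converge in law to standard exponentials. Moreover,

$$\mathbb E\,\chi(\zeta)^J=\mathbb P\big(E_i>[Q_x(\nu^i)+M]_+\text{ for all }i\le J\big).$$

We can write $\sqrt m\,\nu^i=a_ig+b_ig_i$, with $a_i\to\rho$ and $b_i\to\sqrt{1-\rho^2}$ in probability. Expanding $Q_x(\nu^i)$ in $a_i,b_i$ gives three coefficients with bounded second moments. Hence $Q_x(\nu^i)-Y_i\to0$ in probability, where

$$Y_i:=Q_x\big((\rho g+\sqrt{1-\rho^2}\,g_i)/\sqrt m\big).$$

The vector $(Y_1,\dots,Y_J)$ is $r^{-1/2}$ times a sum of $r$ independent, identically distributed centered vectors. Their coordinates have variance $v(x)$, pairwise covariance $\rho^4v(x)$, and fourth moment at most $9$. By Lyapunov's central limit theorem, $(Y_i)$ converges to $J$ copies of $Y$ sharing the same $G$.

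The method of moments now shows that $\chi(\zeta)$ converges in law to $\mathbb E[e^{-[Y+M]_+}\mid G]$. By (9), $\mathbb E\,S_M(x,\tau)\to\Psi_M(v)$. Since the sequence $x$ was arbitrary and $\Psi_M$ is continuous, the means converge uniformly on the cube.

**Concentration.** Changing one normal changes $S_M(x,\tau)$ by at most $T(\rho')=O(1/d)$. By the bounded differences inequality [12], a deviation $\delta$ from the mean has probability at most $2\exp(-\Omega(\delta^2d))$.

A grid of mesh $m^{-2}$ in the cube has $\exp(O(n\log m))$ points, and $n\log m=o(d)$. A union bound gives uniform convergence on this grid, also with $\tau\pm1/m$ in place of $\tau$. By (8), $S_M(x,\tau)$ lies between $S_M(x',\tau-1/m)$ and $S_M(x',\tau+1/m)$ for a nearest grid point $x'$. This proves the lemma. □

### D.2 The hard instances

**Proposition 13.** *For every $C\ge1$ and $\gamma\in(0,1/4]$ there is an $\varepsilon>0$ with the following property. For all large $n$, a randomized construction running in time $2^{O(n^{3/4})}$ produces a chance constraint with $m=\Theta(n^{3/4})$ and $m\ge C\log d$. For each vertex $x^*$ of the cube, with probability at least $0.9$, this constraint accepts $x^*$ and satisfies* (4).

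*Proof.* **A gap in the limit.** Integrating out $G'$ gives

$$\Psi_\infty(v)=\mathbb E\exp\big(-\Lambda e^{(1-\rho^4)v/2-\rho^2\sqrt v\,G}\big).$$

Write $\Lambda=e^a$ and $\bar\Phi=1-\Phi$. For large $a$,

$$\Psi_\infty(1)\ge e^{-1}\bar\Phi\Big(\frac{a+1/2}{\rho^2}\Big),\qquad\sup_{v\le1-\gamma}\Psi_\infty(v)\le\bar\Phi\Big(\frac{a-3\log a}{\rho^2\sqrt{1-\gamma}}\Big)+e^{-a^3}.$$

The first bound eventually exceeds the second, and $\Psi_\infty(1)\to0$ as $a\to\infty$. We can thus fix $\Lambda$ and rationals $\psi_0,\psi_1$ with

$$\sup_{v\le1-\gamma}\Psi_\infty(v)<\psi_0<\psi_1<\Psi_\infty(1)<\tfrac12.$$

**Removing the truncation.** We have $0\le\Psi_M-\Psi_\infty\le\Lambda\,\mathbb E[e^{-Y};Y<-M]$, which tends to zero uniformly in $v\in[0,1]$ as $M\to\infty$. Put $\tau:=m^{-1/2}$. Since $S_\infty\le S_M$, Lemma 12 with a large fixed $M$ shows that, with probability tending to one,

$$S_\infty(x,\tau)<\psi_0\quad\text{whenever }\|x\|^2\le(1-\gamma)n.\tag{10}$$

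For the vertex, write $Q:=Q_{x^*}(\nu_1)$. A standard Gaussian $g$ satisfies $Q_{x^*}(g/\sqrt m)=Q_{x^*}(g/\|g\|)\,\|g\|^2/m$, with independent factors. Jensen's inequality therefore gives, for $r\ge18$,

$$\mathbb E\,e^{-3Q}\le\mathbb E\,e^{-3Q_{x^*}(g/\sqrt m)}=\det\Big(I-\frac{9[x^*]^\top[x^*]}{s^2r}\Big)^{-r/2}\le e^9.$$

For large $n$, log-concavity of $T$ and (7) give $T(\rho+\vartheta t/m)\le T(\rho)e^{2|t|}$ for all $t\le0$. A union bound over the caps affected by truncation yields

$$\mathbb E\big[S_M(x^*,-\tau)-S_\infty(x^*,-\tau)\big]\le2\Lambda e^2\,\mathbb E[e^{-2Q};Q<-M]\le2\Lambda e^{11-M}.$$

Choose $M$ large, and apply Markov's inequality and Lemma 12. Since $v(x^*)\to1$, with probability at least $0.95$ for large $n$,

$$S_\infty(x^*,-\tau)>\psi_1.\tag{11}$$

**The radial law.** Put $q:=\alpha/(1-\psi_1)<1$. With probability $q$, let $\xi$ be uniform in the shell $1\le\|u\|\le1+m^{-2}$. Otherwise, let it be uniform in the ball of radius $\rho/2$. The radial quantiles are explicit. Impose

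$$\nu_j^\top\xi\le\rho+\frac\vartheta mQ_x(\nu_j),\qquad j=1,\dots,d,$$

with coefficients rounded to rationals so that each side changes by at most $m^{-2}$ on the support of $\xi$ and on the cube.

By (8), the right-hand sides equal $\rho+o(1)$ uniformly, so the inner ball never violates the system. On the shell, the thickness and the rounding perturb each inequality by $O(m^{-2})=o(\tau/m)$. Hence

$$q\big(1-S_\infty(x,\tau)\big)\le\pi(x)\le q\big(1-S_\infty(x,-\tau)\big).$$

Now (11) gives $\pi(x^*)\le\alpha$, and (10) gives (4) with $\varepsilon=(\psi_1-\psi_0)/(1-\psi_1)$. □

### D.3 Proof of Theorem 8

Take $\gamma:=\min\{1/4,2\gamma_0/3\}$, with $\gamma_0$ from Dinur's theorem.

For i), averaging Proposition 13 over the vertices gives a realization that satisfies (4) and accepts at least half of them. Lemma 10 i) applies, and $n=\Omega(\log^{4/3}d)$.

For ii), start from a formula with $N$ clauses. Dinur's theorem and Lemma 10 ii) give a polytope in dimension $n=N(\log N)^{O(1)}$. Proposition 13 adds a chance constraint of size $2^{O(n^{3/4})}=2^{o(N)}$. A polynomial-time algorithm for $(1+\varepsilon)$-solutions would then decide satisfiability with bounded error in time $2^{o(N)}$, contradicting ETH. □
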